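# Sharp Query Bounds for Sampling on Disconnected Implicit Manifolds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Han (2026) sample a disconnected implicit manifold by exchanging states between a constrained chain and a relaxed chain. Their convergence theorem gives no rate. We determine the best worst-case rate available to any method that accesses the constraint through evaluations and projections. Fix the ambient dimension $n$. Consider manifolds in the unit cube with reach at least $\tau$, a bounded potential, and a well-conditioned constraint whose norm is comparable to the distance to the manifold. Suppose that, above scale $\tau$, volume in balls grows with exponents between $a$ and $b>a$. Then one sample of constant total variation accuracy costs order $\tau^{-\theta}$ queries, where
$$\frac1\theta=\frac1n+\frac1{b-a}.$$
The lower bound holds even if each component can be sampled perfectly once it is found. The exponent is attained by a two-chain replica exchange method with a random relaxation parameter. We also determine, up to a logarithm, how the cost depends on the number of components. For two components the exponent is $n(n-1)/(2n-1)$.

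**Keywords:** Markov chain Monte Carlo, replica exchange, implicit manifolds, reach, query complexity

## 1 Introduction

Many distributions sampled by Markov chain Monte Carlo (MCMC) live on the zero set $\mathcal M$ of a nonlinear constraint $\xi$. Rigid molecules and non-identifiable inverse problems are standard examples, and in both $\mathcal M$ can have several components. Constrained Hamiltonian Monte Carlo (CHMC) with small steps then stays on the component where it starts.

Wang and Han (2026) address this with a second chain that targets
$$\pi_\varepsilon(dx)\propto\exp\{-V(x)-\|\xi(x)\|^2/\varepsilon\}\,dx .$$
When this hot chain is near $\mathcal M$, its projection is exchanged with the state of the constrained cold chain. Their Theorem 4.4 states convergence without a rate, and they leave open how to choose $\varepsilon$ or a ladder of its values. This raises two questions. How much can relaxation gain over blind search, and could another method gain more?

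In this work, we answer both questions for black-box samplers, in fixed dimension $n$, as the reach $\tau$ tends to zero. Let $T^*$ be the worst-case number of queries needed for one sample with total variation error at most $1/4$. We assume that $\mathcal M$ lies in the unit cube, $V$ is bounded, $\xi$ is well conditioned on $\mathcal M$, and $\|\xi\|$ is comparable to the distance to $\mathcal M$. The first row of the table drops the last assumption.

| Class of manifolds | Order of $T^*$ | Result |
|---|---|---|
| No comparison with distance; projections only inside the tube | $\tau^{-n}$ | Proposition 5.1 |
| Volume growth exponents between $a$ and $b>a$ | $\tau^{-n(b-a)/(n+b-a)}$ | Theorems 4.1, 4.3 |
| No restriction on growth | $\tau^{-n/2}$ | Section 5.1 |
| At most $M\ge2$ components | $\min(M,\tau^{-n/2})+\tau^{-n(n-1)/(2n-1)}$, up to a logarithm | Theorem 5.1 |
| Two known components, each perfectly samplable | at least $\tau^{-n(n-1)/(5n-3)}$ | Theorem 5.2 |

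The lower bounds cover every ladder, exchange map and adaptive tuning rule. They hide a heavy piece of the manifold among light pieces that block the view of it. The main upper bound keeps the exchange map of Wang and Han but redraws $\varepsilon$ at every step. This turns the Gaussian penalty into a power law. With the right power, the relaxation time is $O(\tau^{-\theta})$, and no ladder or normalizing constant is needed.

Section 2 reviews earlier work, and Section 3 states the assumptions and the query model. Section 4 proves the matching bounds. Section 5 treats particular classes of manifolds, and Section 6 discusses limitations.

## 2 Related Work

Reversible projection samplers on implicit manifolds were developed by Zappa et al. (2018), among others. Transitions between components have been obtained through multiple projections (Lelièvre et al., 2020) and through resampling (Braun et al., 2026). Magnani (2022) moves between hard and soft constraints. We know of no matching upper and lower bounds for sampling a disconnected manifold. He and Zhang (2025) give query bounds for smooth non-log-concave densities on $\mathbb R^n$. In their setting the potential need not reveal how far away the mass is, which is the information that tubular relaxation uses.

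The closest results are discrete. Building on Stockmeyer (1985), Ron and Tsur (2014, Theorem 2.1) study how to estimate the size of a hidden subset of $\{1,\dots,u\}$ by interval emptiness queries. The worst-case cost is about $\sqrt u$. Their lower bound hides one full block among singletons, and their upper bound combines enumeration with random probing. Driemel et al. (2025) prove a related square-root bound for sampling nonempty grid cells. Our special case $\tau^{-n/2}$ is the continuum counterpart of these bounds, and we use both ideas of Ron and Tsur. Our contributions are the general exponent, the effect of connectedness, and a Markov chain that attains the exponent.

Several other tools are borrowed. Treating $\varepsilon$ as a variable is simulated tempering (Marinari and Parisi, 1992). Our analysis is in the spirit of the tree walk of Sinclair and Jerrum (1989) and of dyadic proofs of trace inequalities (Adams and Hedberg, 1996). Aamari and Knop (2020) glue standard pieces along lattice paths to build manifolds of controlled reach; we also need a defining function. Theorem 5.2(ii) adapts the cube-root lower bound for sum estimation (Motwani et al., 2007; Beretta and Tětek, 2021).

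## 3 Background

Let $\xi:\mathbb R^n\to\mathbb R^m$ be smooth, with $1\le m<n$. Put $\mathcal M=\xi^{-1}(0)$, $d=n-m$, $G=\nabla\xi^\top\nabla\xi$ and $\Omega=[0,1]^n$. The target is $\mu\propto e^{-V}\sigma$, where $\sigma$ is surface measure on $\mathcal M$. The *reach* of $\mathcal M$ is the largest $r$ such that every point at distance less than $r$ from $\mathcal M$ has a unique nearest point in it.

Fix $\kappa\ge1$ and $0\le a<b\le n$, and let $0<\tau\le1/4$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n,a,b,\kappa$.

**Assumption 3.1 (Constraint and potential).** The potential is smooth, $|V|\le\kappa$ on $\Omega$, and:

(i) $\mathcal M$ is a nonempty subset of $[1/4,3/4]^n$ with reach at least $\tau$;

(ii) $\kappa^{-2}I\preceq G\preceq\kappa^2I$ and $\|\nabla^2\xi_i\|\le\kappa/\tau$ on $\mathcal M$;

(iii) $\kappa^{-1}\operatorname{dist}(x,\mathcal M)\le\|\xi(x)\|\le\kappa\operatorname{dist}(x,\mathcal M)$ on $\Omega$.

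We assume the reach bound directly, because derivative bounds on $\mathcal M$ alone do not keep two components apart.

**Assumption 3.2 (Volume growth).** For all $q\in\mathcal M$ and $\tau\le r\le1$,
$$\kappa^{-1}(r/\tau)^a\le\tau^{-d}\sigma(B(q,r))\le\kappa(r/\tau)^b .$$

We write $N=\tau^{-d}\sigma(\mathcal M)$ and
$$\gamma=\frac n{n+b-a},\qquad \theta=\gamma(b-a),\qquad \alpha=\gamma(n-a).$$
These satisfy
$$0<\gamma<1,\qquad \theta=n(1-\gamma),\qquad n-\alpha=\gamma b. \tag{1}$$

### 3.1 Tubular Coordinates

For $y\in\mathcal M$ and $\|v\|<\tau/(2\kappa)$, let $X(y,v)=y+\nabla\xi(y)v$. This is a diffeomorphism onto a tube $\mathcal T\subset\Omega$, and $y$ is the point of $\mathcal M$ nearest to $X(y,v)$. As computed by Wang and Han (2026, proof of Theorem 4.3), its Jacobian is
$$J(y,v)=\sqrt{\det G(y)}\,\det\Big(I_d+\sum_iv_iU^\top\nabla^2\xi_i(y)U\Big),$$
where the columns of $U$ are an orthonormal tangent basis.

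Up to sign, the sum is the shape operator in the direction $\nabla\xi(y)v$. Principal curvatures are at most $1/\tau$ in absolute value (Niyogi et al., 2008, Proposition 6.1). So the sum has norm at most $1/2$, and $J\asymp1$.

The union of the normal discs of radius $\tau/2$ over $\mathcal M\cap B(q,\tau)$ lies between $B(q,\tau/2)$ and $B(q,3\tau/2)$. The same curvature bound therefore gives
$$\sigma(B(q,\tau))\asymp\tau^d\qquad(q\in\mathcal M), \tag{2}$$
with constants depending only on $n$. In particular $N\gtrsim1$.

Let $\nu$ be the law of $X(y,v)$ when $y\sim\mu$ and $v$ is independent and uniform in its ball. The projection of $\nu$ is $\mu$. Its density is proportional to $e^{-V(y)}/J(y,v)$, so
$$d\nu/dx\asymp(N\tau^n)^{-1}\quad\text{on }\mathcal T. \tag{3}$$
The exchange map of Wang and Han is
$$S\big(q,X(y,v)\big)=\big(y,X(q,v)\big).$$
It is an involution of $\mathcal M\times\mathcal T$ that preserves $\mu\otimes\nu$.

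### 3.2 Query Model

We allow two kinds of query.

- A *point query* at $x\in\mathbb R^n$ returns $\xi(x)$, all derivatives of $\xi$ at $x$, and the points of $\mathcal M$ nearest to $x$.
- A *component query* at $q\in\mathcal M$ returns an independent draw from $\mu$ conditioned on the component of $q$. It returns nothing if $q\notin\mathcal M$. This models CHMC with instantaneous mixing.

A *sampler with $T$ queries* is a randomized adaptive algorithm that knows $V$ and all the parameters. It receives an arbitrary starting point on $\mathcal M$, makes at most $T$ queries, and outputs a point. Its *error* is the total variation distance between the law of the output and $\mu$. For a class of instances, $T^*$ is the least $T$ for which some sampler has error at most $1/4$ on the whole class.

Leapfrog steps, Newton projections and Jacobian evaluations use only point queries. The model therefore contains Algorithm 4 of Wang and Han, with any ladder and any tuning.

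### 3.3 Challenges

The following heuristic explains the exponent. Divide the cube into cells of side $s$, and put in each a light piece of manifold with normalized volume $(s/\tau)^a$. In one cell, add a heavy piece with normalized volume $(s/\tau)^b$. Every point of the cube is close to a light piece, so neither the penalty nor the projection reveals the heavy piece from afar. Yet the heavy piece carries most of the mass once $(s/\tau)^{b-a}\gg s^{-n}$. At the threshold there are $s^{-n}=\tau^{-\theta}$ cells to search.

We must realize this picture with smooth constraints in every codimension. We must also show that no arrangement using many scales is harder.

## 4 Method

### 4.1 Lower Bound

A *pattern* $\Gamma$ is a finite nonempty family of disjoint, oriented, self-avoiding nearest-neighbor paths in $\mathbb Z^n$. Single vertices count as paths. Let $Z$ be its vertex set, and let $U_z=z+[-\frac12,\frac12]^n$. Fix a smooth probability density $\psi$ supported in the unit ball, and put $w_Z=1+\psi*\operatorname{dist}(\cdot,Z)$.

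**Lemma 4.1 (Realization).** *There is $\kappa_0=\kappa_0(n)\ge1$ such that each pattern determines smooth maps $\zeta_\Gamma$ and $\xi_\Gamma=w_Z\zeta_\Gamma$ from $\mathbb R^n$ to $\mathbb R^m$, with common zero set $\mathcal M_\Gamma$, that have the following properties.*

*(i) If $z\notin Z$, then $\zeta_\Gamma=(1,0,\dots,0)$ on $U_z$. If $z\in Z$, then $\zeta_\Gamma|_{U_z}$ is determined up to translation by the oriented edges at $z$, and $\mathcal M_\Gamma\cap U_z$ has volume in $[\kappa_0^{-1},\kappa_0]$.*

*(ii) $\mathcal M_\Gamma$ has one component for each path, contained in the cubes of that path. Its reach is at least $1/\kappa_0$.*

*(iii) Both maps have Gram matrices between $\kappa_0^{-2}I$ and $\kappa_0^2I$ on $\mathcal M_\Gamma$, and Hessians bounded by $\kappa_0$ everywhere. Also, $\|\xi_\Gamma\|$ is within a factor $\kappa_0$ of $\operatorname{dist}(\cdot,\mathcal M_\Gamma)$.*

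*Proof.* We first build a tube around each path. For each signed lattice direction $e$, fix an orthonormal frame $O_e$ of $e^\perp$ such that $(e,O_e)$ is positively oriented. For each pair $(e,e')$ with $e'\ne-e$, fix a smooth embedded arc $c:[-\frac12,\frac12]\to U_0$ that meets $\partial U_0$ only at its ends. We require $c(t)=te$ near $-\frac12$ and $c(t)=te'$ near $\frac12$.

Since $SO(n-1)$ is connected, the arc has a smooth orthonormal normal frame $O(t)$ that equals $O_e$ and $O_{e'}$ near the respective ends. For small $\delta=\delta(n)$, the map $(t,y)\mapsto c(t)+\delta O(t)y$ embeds $[-\frac12,\frac12]\times\{\|y\|\le2\}$ in $U_0$. Its image meets $\partial U_0$ only in the two end discs.

For a path $z_0,\dots,z_k$, place at each vertex the piece given by its incoming and outgoing directions. Use a piece with $e=e'$ at the two ends, and direction $e_1$ if $k=0$. The pieces join into a smooth embedding $\Phi$ of $(-\frac12,k+\frac12)\times\{\|y\|<2\}$. Different paths give disjoint images.

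Next we define the constraint. Fix a smooth convex $\phi$ that vanishes on $(-\infty,0]$ and has $\phi(\frac14)>2$. Fix smooth $g,\chi$ such that:

- $g(s)=s-1$ and $\chi(s)=1$ for $s\le\frac54$;
- $g(s)>0$ for $s>1$;
- $g(s)=1$ and $\chi(s)=0$ for $s\ge2$.

Write $y=(y',y'')\in\mathbb R^d\times\mathbb R^{m-1}$ and set
$$\zeta_\Gamma(\Phi(t,y))=\big(g(s),\chi(s)y''\big),\qquad s=\|y\|^2+\phi(-t)+\phi(t-k).$$
The set $\{s\le2\}$ is compact in the domain of $\Phi$, so extension by $(1,0,\dots,0)$ is smooth.

In each tube the zero set is $\{s=1,\ y''=0\}$. This is the boundary of a convex body in $\mathbb R^{d+1}$, and it is connected because $d\ge1$. The differential has full rank there, since the convex function $s(t,y',0)$ has no critical point above its minimum. There are finitely many types of piece, each of positive volume, which gives (i).

On any block of $3^n$ unit cubes, $\zeta_\Gamma$ is a translate of one of finitely many maps. Compactness gives uniform bounds on its derivatives and Gram matrix, together with $\|\zeta_\Gamma\|\asymp\min\{1,\operatorname{dist}(\cdot,\mathcal M_\Gamma)\}$. The weight satisfies $w_Z\asymp1+\operatorname{dist}(\cdot,\mathcal M_\Gamma)$. Its first and second derivatives are bounded, and it is itself bounded wherever $\zeta_\Gamma$ is not locally constant. The product rule gives (iii).

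Finally, for $p,q\in\mathcal M_\Gamma$, Taylor's theorem and the global Hessian bound give $\|\nabla\zeta_\Gamma(q)^\top(p-q)\|\lesssim\|p-q\|^2$. Hence $\operatorname{dist}(p-q,T_q\mathcal M_\Gamma)\lesssim\|p-q\|^2$. By Federer (1959, Theorem 4.18), the reach is at least $r$ if this distance is always at most $\|p-q\|^2/(2r)$. This completes (ii). ∎

Put $\ell=\kappa_0\tau$ and $x_0=(\frac38,\dots,\frac38)$. The *instance* of $\Gamma$ has constraint $\ell\,\xi_\Gamma((x-x_0)/\ell)$ and a fixed confining potential that vanishes on $\Omega$. It satisfies Assumption 3.1 if $\kappa\ge\kappa_0$, $\ell\le\frac14$ and $Z\subset[0,1/(4\ell)]^n$. We describe such instances in lattice units.

Given positive integers $R,L$ with $16RL\ell\le1$, define *corners* and *cells* by
$$o_j=4Rj,\qquad \mathcal C_j=o_j+[0,4R)^n,\qquad j\in\{0,\dots,L-1\}^n.$$
A cell is *inner* if $j\in[L/4,3L/4]^n$. A point *touches* $\mathcal C_j$ if it lies within $20\sqrt nR$ of $o_j$. Each point touches $O(1)$ cells.

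**Lemma 4.2 (Locality).** *Let $L$ be large in terms of $n$, and let $\mathcal C_j$ be inner. Suppose two patterns contain all corners and, outside $\mathcal C_j$, have the same vertices with the same oriented edges. Then they give the same answer to every point query that does not touch $\mathcal C_j$.*

*Proof.* Let $\varrho=5\sqrt nR$, and let the query point $x$ have $t=\|x-o_j\|\ge4\varrho$. Every altered unit cube lies in $B(o_j,\varrho)$, so it is at distance at least $t-\varrho$ from $x$.

Move a distance $4\varrho$ from $o_j$ toward $x$. Because the cell is inner, the resulting point is within $2\sqrt nR$ of a corner. That corner is at distance at most $t-3\varrho$ from $x$, and its unit cube meets both manifolds. The margin $2\varrho$ is at least $10\sqrt n$. So the alteration affects neither the nearest points to $x$ nor $\operatorname{dist}(\cdot,Z)$ on $B(x,2)$. Both $w_Z$ and $\zeta_\Gamma$ are therefore unchanged near $x$. ∎

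**Lemma 4.3 (Planting).** *Consider a reference instance and instances indexed by a set $\mathcal J$ of cells, all with the same starting data. Suppose instance $j$ answers every query that does not touch $\mathcal C_j$ with the same law as the reference. Suppose also that its target gives mass at least $9/10$ to points touching $\mathcal C_j$. There is $c(n)>0$ such that, if $T+1\le c(n)|\mathcal J|$, every sampler with $T$ queries has error at least $3/4$ on some instance $j$.*

*Proof.* Run the sampler on the reference. Its queries and output together touch $O(T+1)$ cells. Hence some $j\in\mathcal J$ is touched with probability at most $1/10$. Couple this run with the run on instance $j$ so that they agree until $\mathcal C_j$ is touched. On instance $j$, the output then touches $\mathcal C_j$ with probability at most $1/10$. ∎

**Theorem 4.1 (Lower bound).** *Let $\kappa$ be large enough in terms of $n$. There is $c>0$ such that, for all small $\tau$, every sampler with at most $c\tau^{-\theta}$ point and component queries has error at least $3/4$ on some instance satisfying Assumptions 3.1 and 3.2. The target of this instance is uniform.*

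*Proof.* Let $R=2^k$ be the least power of two with $R^{n+b-a}\ge\ell^{-n}$, and let $L=\lfloor1/(16R\ell)\rfloor$. By (1),
$$R\asymp\tau^{-\gamma},\qquad L^n\asymp\tau^{-\theta},\qquad R^{b-a}\ge(R\ell)^{-n}\ge256L^n. \tag{4}$$

For $s\in[0,n]$, construct $F_s\subset\{0,\dots,R-1\}^n$ by dyadic subdivision. In each retained cube of side $2^i$, retain $2^{\lfloor is\rfloor-\lfloor(i-1)s\rfloor}\le2^n$ children, including the one at its lowest corner. Then $0\in F_s$, and each retained cube of side $2^i$ contains $2^{\lfloor is\rfloor}$ points.

The reference pattern consists of the points of all the sets $o_j+F_a$, taken as single vertices. For an inner cell $j$, obtain $\Gamma_j$ by adding the single vertices $o_j+2Re_1+F_b$. There are at least $R^b/2$ new vertices and at most $L^nR^a$ old ones. All components are congruent, so by (4) the new ones carry more than $9/10$ of the volume.

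We check Assumption 3.2 for $\Gamma_j$ by showing that, for every vertex $z$ and $1\le t\le1/\ell$,
$$t^a\lesssim\#\big(Z\cap B(z,t)\big)\lesssim t^b .$$
For $t\le R$, the ball meets $O(1)$ copies of $F_a$ or $F_b$, and the dyadic counts give both bounds. For $t\ge R$, the upper bound follows from $\#Z\le2R^b$. Since $RL\asymp1/\ell$, the ball also contains $\gtrsim(t/R)^nR^a\ge t^a$ vertices. Lemma 4.1(i) converts these counts into volumes, and (2) handles radii comparable to $\tau$. The constants in these growth bounds depend only on $n$.

Start the sampler on the component at the origin. Point queries obey Lemma 4.2. The old components are unchanged, so component queries that do not touch $\mathcal C_j$ are also unaffected. There are $\asymp\tau^{-\theta}$ inner cells, and Lemma 4.3 finishes the proof. ∎

### 4.2 Tubular Relaxation

For the rest of Section 4, Assumptions 3.1 and 3.2 hold. Let $h=(\tau^2+\|\xi\|^2)^{1/2}$, and define
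$$\pi(dx)=W^{-1}\,\mathbf 1_\Omega(x)\,e^{-V(x)}h(x)^{-\alpha}\,dx,$$
where $W$ normalizes. For a constant $c_\alpha$,
$$h^{-\alpha}=c_\alpha\int_0^\infty\varepsilon^{-\alpha/2-1}e^{-h^2/\varepsilon}\,d\varepsilon .$$
Thus $\pi$ is a mixture of the relaxations $\pi_\varepsilon$, restricted to $\Omega$.

The hot kernel $P_\pi$ stays put with probability $1/2$. Otherwise it does the following.

1. Draw $Y\sim\mathrm{Gamma}(\alpha/2,1)$ and set $\varepsilon=h(x)^2/Y$.
2. Propose $x'\sim\mathcal N(x,\varepsilon I_n)$.
3. Accept with probability $\mathbf 1_\Omega(x')\min\{1,\pi_\varepsilon(x')/\pi_\varepsilon(x)\}$.

Let $\varphi_\varepsilon$ be the density of $\mathcal N(0,\varepsilon I_n)$. For distinct $x,x'\in\Omega$, the measure $\pi(dx)P_\pi(x,dx')$ has density
$$\frac{c_\alpha}{2W}\int_0^\infty\varepsilon^{-\alpha/2-1}\varphi_\varepsilon(x-x')\min_{z\in\{x,x'\}}e^{-V(z)-h(z)^2/\varepsilon}\,d\varepsilon .$$
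This is symmetric, so $P_\pi$ is reversible. Laziness makes it a nonnegative operator.

Put $D=\tau+\operatorname{dist}(\cdot,\mathcal M)$. This function is 1-Lipschitz, and $D\asymp h$ on $\Omega$. Restrict the last integral to $s^2\le\varepsilon\le2s^2$, where $s=\|x-x'\|+D(x)$. The Dirichlet form $\mathcal E(u)=\langle u,(I-P_\pi)u\rangle_\pi$ then satisfies
$$W\mathcal E(u)\gtrsim\iint_{\Omega^2}\frac{(u(x)-u(x'))^2}{(\|x-x'\|+D(x))^{n+\alpha}}\,dx\,dx'. \tag{5}$$

**Lemma 4.4 (Mass of cubes).** *Let $\rho=\tau N^{1/b}$. Every cube $Q\subset\Omega$ of side $r\in[\tau,1]$ satisfies*
$$W\pi(Q)\lesssim r^{\gamma b}(r/\tau)^\theta,\qquad \nu(Q)\lesssim\min\{1,(r/\rho)^b\}.$$
*Moreover, $W\lesssim\rho^{\gamma b}\tau^{-\theta}$ and $d\nu/d\pi\lesssim\tau^{-\theta}$.*

*Proof.* Put $N_r=\min\{N,(r/\tau)^b\}$. The part of $\mathcal M$ within $2r$ of $Q$ is covered by $O(1)$ balls of radius $r$ centered on $\mathcal M$. Its volume is therefore $\lesssim\tau^dN_r$. This gives $\nu(Q)\lesssim N_r/N$, which is the second bound.

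For $\tau\le s\le r$, take a maximal $2s$-separated set among the points of $\mathcal M$ within $r$ of $Q$. The open $s$-balls around these points are disjoint. By Assumption 3.2, there are $\lesssim N_r(\tau/s)^a$ of them. The concentric $3s$-balls cover $Q\cap\{D\le s\}$, so
$$|Q\cap\{D\le s\}|\lesssim\min\{r^n,\ N_r\tau^as^{n-a}\}.$$
This also holds for $s<\tau$, where the set is empty, and for $s>r$, because $N_r\gtrsim(r/\tau)^a$.

Since $0<\alpha<n-a$, we can integrate in $s$ and split the integral where the two terms agree:
$$W\pi(Q)\asymp\int_0^\infty s^{-\alpha-1}|Q\cap\{D\le s\}|\,ds\lesssim r^{n(1-\gamma)}(N_r\tau^a)^\gamma .$$
Using $N_r\le(r/\tau)^b$ and (1) gives the first bound. Taking $Q=\Omega$ and using $N_r\le N$ gives $W\lesssim(N\tau^a)^\gamma=\rho^{\gamma b}\tau^{-\theta}$.

Finally, $h\asymp\tau$ on $\mathcal T$, so (3) yields
$$\frac{d\nu}{d\pi}\lesssim\frac{W\tau^\alpha}{N\tau^n}\lesssim N^{\gamma-1}\tau^{-\theta}\lesssim\tau^{-\theta}.\qquad∎$$

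The next inequality is the core of the upper bound. The exponent $\alpha$ was chosen so that the unknown volume $N$ cancels in its last step.

**Proposition 4.1 (Poincaré and trace inequality).** *There is $\Lambda\lesssim\tau^{-\theta}$ such that every $u\in L^2(\pi)$, with Lebesgue mean $\bar u=\int_\Omega u\,dx$, satisfies*
$$\int(u-\bar u)^2\,d\pi+\int(u-\bar u)^2\,d\nu\le\Lambda\,\mathcal E(u).$$

*Proof.* Call a dyadic cube $Q\subset\Omega$ of side $r$ *active* if $\inf_QD\le r$. Then $\Omega$ is active, parents of active cubes are active, and active cubes have $r\ge\tau$. Let $u_Q$ be the Lebesgue mean of $u$ on $Q$, and put
$$e(Q)=r^{-\alpha}\int_Q(u-u_Q)^2\,dx=\tfrac12r^{-n-\alpha}\iint_{Q^2}(u(x)-u(x'))^2\,dx\,dx'.$$
An active cube containing $x$ and $x'$ has $(1+2\sqrt n)r\ge\|x-x'\|+D(x)$. Summing a geometric series and using (5), we obtain
$$\sum_{Q\text{ active}}e(Q)\lesssim W\mathcal E(u). \tag{6}$$

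Let $Q_0(x)\supset\dots\supset Q_{k(x)}(x)$ be the active cubes containing $x$. Decompose $u-\bar u=u_*+\sum_k\delta_k$, where
$$u_*(x)=u(x)-u_{Q_{k(x)}(x)},\qquad \delta_k(x)=\mathbf 1_{\{k<k(x)\}}\big(u_{Q_{k+1}(x)}-u_{Q_k(x)}\big).$$
The next dyadic cube containing $x$ is inactive, so $D(x)>2^{-k(x)-1}$. Hence
$$\int u_*^2\,d\pi\lesssim W^{-1}\sum_{Q\text{ active}}e(Q)\lesssim\mathcal E(u).$$
Lemma 4.4 then gives $\int u_*^2\,d\nu\lesssim\tau^{-\theta}\mathcal E(u)$.

On an active cube $Q$ of side $r_k=2^{-k}$, Jensen's inequality and (1) give $\delta_k^2\le2^nr_k^{-\gamma b}e(Q)$. Let $\lambda$ be either $\pi$ or $\nu$. Let $\lambda_k$ be the largest $\lambda$-mass of a dyadic cube of side $r_k$, and let $e_k$ be the sum of $e(Q)$ over active cubes of that side. By Minkowski's inequality, Cauchy–Schwarz and (6),
$$\Big\|\sum_k\delta_k\Big\|_{L^2(\lambda)}^2\lesssim\Big(\sum_{r_k\ge\tau}\sqrt{\lambda_kr_k^{-\gamma b}e_k}\Big)^2\lesssim\Big(W\sum_{r_k\ge\tau}\lambda_kr_k^{-\gamma b}\Big)\mathcal E(u).$$

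We bound the last bracket with Lemma 4.4. For $\lambda=\pi$, it is $\lesssim\sum_k(r_k/\tau)^\theta\lesssim\tau^{-\theta}$. For $\lambda=\nu$, it is
$$\lesssim\tau^{-\theta}\sum_k\min\big\{(r_k/\rho)^{-\gamma b},(r_k/\rho)^{(1-\gamma)b}\big\}\lesssim\tau^{-\theta},$$
because the terms decay geometrically on both sides of $r_k=\rho$. ∎

### 4.3 Replica Exchange

We now couple the hot chain to a cold chain, with joint target $\Pi=\mu\otimes\pi$.

**Algorithm 1 (Replica exchange with a random relaxation parameter).** Given $q_0\in\mathcal M$, let $q$ be the projection of a uniform point of $B(q_0,\tau/2)$. Independently, let $x$ be uniform on $\Omega$. Then repeat:

1. Update $q$ by any $\mu$-invariant kernel $P_\mu$, such as CHMC or the identity.
2. Update $x$ by $P_\pi$.
3. If $x=X(y,v)\in\mathcal T$, then with probability $1/2$ propose $S(q,x)$. Accept with probability
$$\min\left\{1,\ \frac{e^{-V(y)}\,\pi(X(q,v))\,J(q,v)}{e^{-V(q)}\,\pi(X(y,v))\,J(y,v)}\right\}.$$

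In the coordinates $(q,y,v)$, step 3 is a lazy Metropolis update for swapping $q$ and $y$. Its kernel $P_S$ is therefore reversible and nonnegative on $L^2(\Pi)$. Its acceptance probability is $\gtrsim1$, because $h\asymp\tau$ and $J\asymp1$ on $\mathcal T$. Steps 2 and 3 use $O(1)$ point queries.

### 4.4 Convergence Properties

One iteration has kernel $P=P_\mu P_\pi P_S$. It preserves $\Pi$ but need not be reversible, so we bound its operator norm.

**Theorem 4.2 (Convergence rate).** *Under Assumptions 3.1 and 3.2, there is $c=c(n,a,b,\kappa)>0$ such that every $f\in L^2(\Pi)$ with mean zero satisfies*
$$\|Pf\|\le(1-c\tau^\theta)\|f\|.$$
*For $0<\eta<1$, Algorithm 1 is within $\eta$ of $\Pi$ in total variation after $O\big(\tau^{-\theta}\log\frac1{\tau\eta}\big)$ iterations.*

*Proof.* Let $\mathcal E_\pi$ and $\mathcal E_S$ be the Dirichlet forms of $P_\pi$ and $P_S$ on $L^2(\Pi)$. Put $g(q)=\int_\Omega f(q,x)\,dx$. Apply Proposition 4.1 to $f(q,\cdot)$ and integrate in $q$:
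$$\|f-g\|_\Pi^2+\|f-g\|^2_{\mu\otimes\nu}\le\Lambda\,\mathcal E_\pi(f).$$
The acceptance bound and $d\nu/d\pi\lesssim\tau^{-\theta}$ give
$$\|f-f\circ S\|^2_{\mu\otimes\nu}\lesssim\tau^{-\theta}\mathcal E_S(f).$$
The map $S$ preserves $\mu\otimes\nu$, and under this measure it replaces $q$ by an independent draw from $\mu$. Therefore
$$2\operatorname{Var}_\mu g=\|g-g\circ S\|^2_{\mu\otimes\nu}\le6\|f-g\|^2_{\mu\otimes\nu}+3\|f-f\circ S\|^2_{\mu\otimes\nu}.$$
Since $\|f\|^2\le2\|f-g\|_\Pi^2+2\operatorname{Var}_\mu g$, we obtain
$$\|f\|^2\lesssim\tau^{-\theta}\big(\mathcal E_\pi(f)+\mathcal E_S(f)\big). \tag{7}$$

Both $P_\pi$ and $P_S$ have spectrum in $[0,1]$. Hence
$$\|f\|^2-\|P_\pi P_Sf\|^2\ge\mathcal E_S(f)+\mathcal E_\pi(P_Sf),$$
$$\mathcal E_\pi(f)\le2\mathcal E_\pi(P_Sf)+2\|f-P_Sf\|^2\le2\mathcal E_\pi(P_Sf)+2\mathcal E_S(f).$$
As $P_\mu$ is a contraction, these imply $\mathcal E_\pi(f)+\mathcal E_S(f)\le3(\|f\|^2-\|Pf\|^2)$. Together with (7), this proves the norm bound.

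By the curvature bound of Section 3.1, the initial $q$ has density $\lesssim\tau^{-d}$ with respect to $\sigma$. Its density with respect to $\mu$ is thus $\lesssim N\lesssim\tau^{-b}$. The initial $x$ has density $\lesssim W\lesssim\tau^{-\theta}$ with respect to $\pi$. By Cauchy–Schwarz, the total variation distance after $t$ iterations is $\lesssim\tau^{-(b+\theta)/2}e^{-ct\tau^\theta}$. ∎

The logarithm disappears if the output is selected from the whole hot trajectory.

**Theorem 4.3 (Optimal query complexity).** *Under Assumptions 3.1 and 3.2, error $\eta\in(0,1)$ is attainable with $O(\tau^{-\theta}\eta^{-2})$ point queries. Consequently, for $\kappa$ large enough in terms of $n$ and for small $\tau$, this class has*
$$T^*\asymp\tau^{-\theta},\qquad \frac1\theta=\frac1n+\frac1{b-a},$$
*with or without component queries.*

*Proof.* Run $P_\pi$ for $2t$ steps from a uniform point of $\Omega$, and let $x_1,\dots,x_t$ be the last $t$ states. Select one with probability proportional to $(d\nu/d\pi)(x_i)$, and output its projection. If all weights vanish, output the starting point. The weights are computable: they vanish off $\mathcal T$ and are proportional to $e^{V(x)-V(y)}h(x)^\alpha/J(y,v)$ at $x=X(y,v)$.

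For $0\le u\le1$, Proposition 4.1 and the spectral theorem give
$$\big|\overline{P_\pi^tu}-\pi(u)\big|^2\le\Lambda\,\mathcal E(P_\pi^tu)\le\Lambda/t.$$
At a cost of $\sqrt{\Lambda/t}$ in total variation, we may therefore take $x_1,\dots,x_t$ to be stationary.

For measurable $A\subset\mathcal M$, let $g_A$ equal $d\nu/d\pi$ on the part of $\mathcal T$ over $A$, and zero elsewhere. Then $f=g_A-\mu(A)$ has $\pi$-mean zero. By Proposition 4.1,
$$|\langle f,u\rangle_\pi|\le\|u-\bar u\|_{L^2(\nu)}+\|u-\bar u\|_{L^2(\pi)}\le\sqrt{2\Lambda\,\mathcal E(u)}.$$
That proposition also makes $I-P_\pi$ invertible on functions of mean zero. Taking $u=(I-P_\pi)^{-1}f$ gives $\sum_{k\ge0}\langle f,P_\pi^kf\rangle_\pi\le2\Lambda$. All terms are nonnegative, so $Y_A=t^{-1}\sum_ig_A(x_i)$ has variance at most $4\Lambda/t$.

Given the trajectory, the output lies in $A$ with probability $Y_A/Y_{\mathcal M}$. This differs from $Y_A$ by at most $|1-Y_{\mathcal M}|$, and the same bound covers the default output when $Y_{\mathcal M}=0$. The total error is thus at most
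$$\sqrt{\Lambda/t}+\sup_A\mathbb E|Y_A-\mu(A)|+\mathbb E|Y_{\mathcal M}-1|\le5\sqrt{\Lambda/t}.$$
Take $t=\lceil25\Lambda/\eta^2\rceil$. Theorem 4.1 supplies the lower bound. ∎

## 5 Case Studies

We consider arbitrary manifolds, manifolds with a bounded number of components, and manifolds whose components are known in advance. Throughout, $\kappa$ is large enough in terms of $n$, and $\tau$ is small.

### 5.1 Arbitrary Manifolds

By (2) and a covering by $\tau$-balls, Assumption 3.2 always holds with $(a,b)=(0,n)$. Under Assumption 3.1 alone, therefore, $T^*\asymp\tau^{-n/2}$. This exponent is attained by the relaxation
$$\pi\propto\mathbf 1_\Omega\,e^{-V}(\tau^2+\|\xi\|^2)^{-n/4}.$$

Wang and Han bound $\xi$ quantitatively only on $\mathcal M$. The next proposition shows that such assumptions allow no worst-case gain over blind search.

**Proposition 5.1 (Local assumptions).** *Take Assumption 3.1 without part (iii), and let point queries return nearest points only within distance $\tau$ of $\mathcal M$. Then $T^*\asymp\tau^{-n}$, even for manifolds with two components.*

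*Proof.* Use $\zeta_\Gamma$ in place of $\xi_\Gamma$. Let $R\ge9\kappa_0^2$ be a fixed integer, and let $L\asymp1/\tau$. The reference pattern is one vertex at the origin. For an inner cell $j$, add a straight path of $R$ vertices in $\mathcal C_j$. By Lemma 4.1(i), this path carries at least $9/10$ of the volume and affects only queries touching $\mathcal C_j$. Lemma 4.3 gives the lower bound.

By (3), rejection sampling of $\nu$ from the uniform law on $\Omega$ succeeds with probability $\gtrsim N\tau^n\gtrsim\tau^n$ per trial. Projecting an accepted point gives the upper bound. ∎

### 5.2 A Bounded Number of Components

Connectedness forces volume growth. Suppose $r\ge\tau$ and the component of $q$ is not contained in $B(q,r)$. Then it contains points at distances $0,2\tau,4\tau,\dots$ from $q$, up to $r-\tau$. Their $\tau$-balls are disjoint, so (2) gives
$$\tau^{-d}\sigma(B(q,r))\gtrsim r/\tau. \tag{8}$$
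Write $\theta_1=n(n-1)/(2n-1)$ for the exponent at $(a,b)=(1,n)$.

**Theorem 5.1 (Number of components).** *For instances satisfying Assumption 3.1 with at most $M\ge2$ components,*
$$\Psi\lesssim T^*\lesssim\Psi\log(1/\tau),\qquad \Psi=\min(M,\tau^{-n/2})+\tau^{-\theta_1}.$$
*The constants do not depend on $M$.*

*Proof.* We begin with the lower bound. Let the *backbone* be the lattice path that visits all corners in snake order along grid lines, with rows parallel to $e_1$. It has at most $4RL^n$ vertices. Define the *block*
$$\mathcal B_j=o_j+Re_1+e_2+\{0,\dots,R-1\}^n\subset\mathcal C_j.$$
Its points have two coordinates that are not divisible by $4R$, so it misses the backbone.

Take the backbone as reference. For an inner cell $j$, add a second path that fills $\mathcal B_j$. This path carries at least $9/10$ of the volume if $R^{n-1}\ge36\kappa_0^2L^n$. With the least such $R$, the condition $16RL\ell\le1$ allows $L^n\asymp\tau^{-\theta_1}$. Lemmas 4.2 and 4.3 give $T^*\gtrsim\tau^{-\theta_1}$.

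If $M\ge\tau^{-\theta_1}$, take instead the corners, as single vertices, for the reference, and add the same path. Now we need $R^n\ge9\kappa_0^2L^n$, $L^n<M$ and $16RL\ell\le1$. These conditions allow $L^n\asymp\min(M,\tau^{-n/2})$, and the same lemmas apply.

For the upper bound, subdivide $\Omega$ dyadically. Keep a cube of side $r\ge\tau$ if its parent was kept and $\|\xi\|\le\kappa\sqrt n\,r$ at its center. Every cube that meets $\mathcal T$ is kept, and every kept cube is within $O(r)$ of $\mathcal M$.

Let $K_r$ be the number of kept cubes of side $r$. It is at most a constant times the size of a maximal $2r$-separated subset of $\mathcal M$. At most $M$ points of that subset have their whole component inside their $r$-ball, and the others satisfy (8). Using also (2), we get
$$K_r\le C_1\min\{N,\ M+N\tau/r\}.$$

Set $T=\min\{\tau^{-n/2},\,2C_1M+\tau^{-\theta_1}\}\asymp\Psi$. Stop at the first generation with $K_r>T$ or $r<2\tau$. This takes $O(T\log(1/\tau))$ queries. Now sample $\nu$ by rejection from the uniform law on the kept cubes. By (3), the expected number of trials is $\lesssim K_rr^n/(N\tau^n)\lesssim(r/\tau)^n$.

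If $r<2\tau$, this is $O(1)$. Otherwise $r^{-n}\ge K_r>T$, and there are two cases.

- If $T=\tau^{-n/2}$, then $(r/\tau)^n\le\tau^{-n}/T=T$.
- If $T=2C_1M+\tau^{-\theta_1}$, then $K_r>2C_1M$, so $K_r\le2C_1N\tau/r$. The expected number of trials is then $\lesssim(r/\tau)^{n-1}\le\tau^{1-n}T^{-(n-1)/n}\le T$.

By Markov's inequality, $O(T)$ trials succeed with probability at least $3/4$. The projection of an accepted point has law $\mu$. ∎

Up to the logarithm, then, two components are as hard as $\tau^{-\theta_1}$ components. Beyond that number the cost grows linearly, until it saturates at $\tau^{-n/2}$.

### 5.3 Two Known Components

In applications, a point on each component may be available from the start. The cost remains polynomial in $1/\tau$.

**Theorem 5.2 (Known components).** *Consider instances satisfying Assumption 3.1 with exactly two components, each of diameter at least a small constant $c_0(n)$. Suppose the sampler receives a point on each component, and point queries also name the component of each nearest point.*

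*(i) With point queries only, $T^*\asymp\tau^{-n(n-1)/(2n-1)}$.*

*(ii) With component queries as well, $T^*\gtrsim\tau^{-n(n-1)/(5n-3)}$.*

*Proof.* By (8), Assumption 3.2 holds with $(a,b)=(1,n)$. Theorem 4.3 gives the upper bound in (i).

For the lower bounds, take $R$ even, with $32RL\ell\le1$ and $RL\ell\asymp1$. Use two backbones, the second translated by $4RLe_1$. Each has diameter $\asymp1$ after scaling. Give the sampler a fixed point in the first unit cube of each.

Call an inner cell *eligible* if the first backbone leaves $o_j$ in direction $+e_1$. There are $I\asymp L^n$ such cells. Since $R$ is even, the grid $\{0,\dots,R-1\}^n$ has a Hamiltonian cycle. After permuting coordinates, it thus has a Hamiltonian path from $0$ to $e_1$; fix one. For an eligible cell, let $p=o_j+Re_1$. A *detour* replaces the edge $p\to p+e_1$ by a route through $\mathcal B_j$ along a translate of this path. It alters the pattern only in $\mathcal C_j$ and creates no new component.

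For (i), let $R$ be the least even integer with $R^{n-1}\ge72\kappa_0^2L^n$, and take $L^n\asymp\tau^{-\theta_1}$. A single detour then carries at least $9/10$ of the total volume. Lemmas 4.2 and 4.3 give the claim.

For (ii), let $k=\lceil I^{2/3}\rceil$, and let $R$ be the least even integer with $R^{n-1}\ge I^{2/3}$. The size condition allows
$$I^{1/3}\asymp\tau^{-n(n-1)/(5n-3)}.$$
Give the second backbone $20k$ fixed detours. Give the first backbone detours in a uniformly random set of $k'$ eligible cells, where $k'=k$ or $k'=400k$.

All blocks carry the same volume. On each component, the fraction of volume outside the blocks is $\lesssim IR/(kR^n)\lesssim I^{-1/3}$. So the first component has mass $\frac1{21}+o(1)$ or $\frac{20}{21}+o(1)$, according to the value of $k'$.

Let $T\le cI^{1/3}$. Draw in advance $T$ independent points from the first component, to answer component queries there. Except with probability $O(TI^{-1/3}+T^2/k)=O(c)$, they lie in distinct blocks. Condition on this event. Their cells then form a uniform tuple of distinct eligible cells, and each point is uniform on the part of the manifold in its block. This law does not depend on $k'$. The other $k'-T$ detours occupy a uniform subset of the remaining eligible cells.

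Run the sampler with these draws on the instance whose first backbone has only the $T$ revealed detours. Its queries touch $O(T)$ cells. The probability that one of them holds an unrevealed detour is $O(Tk'/I)=O(c)$. If none does, then by Lemma 4.2 we can insert the unrevealed detours one at a time without changing any answer.

The averaged output laws for the two values of $k'$ are therefore within $O(c)$ in total variation. A fixed half-space contains the first component and misses the second. Its target masses in the two cases differ by $\frac{19}{21}-o(1)$. For small $c$, the error must exceed $1/4$ on some instance. ∎

For example, consider two closed plane curves as in Theorem 5.2(i). They require order $\tau^{-2/3}$ point queries in the worst case, and Algorithm 1 attains this exponent with $\alpha=2/3$.

## 6 Discussion

We have determined how far the convergence theorem of Wang and Han can be made quantitative in the worst case, in fixed dimension. With assumptions only on the manifold and projections only near it, no method improves on the blind-search cost $\tau^{-n}$. When the constraint also measures distance, the cost falls to $\tau^{-n/2}$, or to $\tau^{-\theta}$ under volume growth bounds, and no black-box method does better. Their exchange map suffices to attain these exponents once $\varepsilon$ is randomized.

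The results have limitations. Constants depend on $n$, so they say nothing about high-dimensional scaling. Projections are treated as exact. The hard constraints are smooth but not polynomial, and the lower bounds do not cover methods that read a formula for $\xi$. Algorithm 1 uses $\tau$ and $\kappa$, and it needs $a$ and $b$ to improve on the default $\alpha=n/2$.

Two questions remain open. We prove only a lower bound for the Hamiltonian ladder of Wang and Han, and do not know whether some tuning of it is also optimal. We also do not know the exact exponent in Theorem 5.2(ii), which lies between $n(n-1)/(5n-3)$ and $n(n-1)/(2n-1)$.
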